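# A Short Proof that Integer Projective Clustering Can Be Approximated in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projective clustering asks for $j$ subspaces of dimension $k$ that minimize the sum of the distances from $n$ given points in $\mathbb{R}^m$ to their nearest subspace. Varadarajan and Xiao proved that for fixed $j$, $k$ and $\varepsilon$, and polynomially bounded integer coordinates, a $(1+\varepsilon)$-approximation can be found in randomized time $mn(\log mn)^{O(1)}$. We give a short, self-contained proof of this theorem, for both linear and affine subspaces.

The algorithm divides the input into polylogarithmically many cells, samples uniformly from each cell, and tries all subspaces spanned by short sums of rescaled sample points. The analysis uses linear algebra, the pigeonhole principle, Markov's inequality and one union bound. It needs no dimension reduction, sensitivity bounds, VC theory or real algebraic geometry.

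## 1 Introduction

An instance of $(j,k)$ *projective clustering* is a set $P$ of $n$ points in $\mathbb{R}^m$. A *shape* is a union of $j$ subspaces of dimension $k$. The subspaces are linear in one version of the problem and affine in the other. Writing $\operatorname{dist}$ for Euclidean distance, we seek a shape $F$ that minimizes
$$\operatorname{cost}(P,F)=\sum_{p\in P}\operatorname{dist}(p,F).$$
We denote the optimal cost by $\mathrm{opt}$. Enlarging a subspace never raises the cost, so we may allow subspaces of dimension less than $k$.

In the *integer* problem, all coordinates are integers of magnitude at most $(mn)^c$. We regard $c$, $j$, $k$ and the accuracy $\varepsilon$ as fixed, while $m$ and $n$ vary. As in [15], hidden constants, including those in exponents, may depend on the fixed parameters. Running times refer to the real RAM.

**1.1 Previous Work.** The near-linear approximation scheme for the integer problem is due to Varadarajan and Xiao [15, Theorem 5.1]. Their proof has five stages.

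1. The dimension is reduced using a theorem of Deshpande and Varadarajan [3], and the points are rounded back to a grid.
2. The $L_\infty$ coreset of Edwards and Varadarajan [4] is peeled off repeatedly, using a dynamic data structure. This bounds the sensitivities of the points.
3. A weighted sample is drawn by the method of Langberg and Schulman [10].
4. An arrangement of algebraic surfaces shows that the sample preserves the cost of every shape.
5. A further algorithm, whose details are omitted there, solves the sampled instance.

Later papers streamline parts of this chain. Varadarajan and Xiao [16] bound sensitivities in high dimension by projecting onto a good solution, and use the range-space framework of Feldman and Langberg [5] in place of the fourth stage. They still quote the fixed-dimensional bound of [15]. Feldman, Schmidt and Sohler [6] also build on [15], for squared distances. Tukan et al. [14] obtain a smaller $L_\infty$ coreset through John ellipsoids and a double recursion, and then apply sensitivity sampling. Every route to the theorem that we know of passes through a recursive $L_\infty$ coreset, sensitivities, a weighted coreset and a separate solver.

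**1.2 Our Results and Techniques.** We prove the full theorem without using any of these results. The proof rests on two facts.

* The input can be split into few cells, each with $jk+1$ *pivots*, so that any shape close to the pivots of a cell is close to the whole cell, up to a constant factor (Theorem 3.1).
* Each point can be given a *budget*, with total about $\mathrm{opt}$, so that every subset generates a short list of shapes, one of which keeps that subset within budget (Theorem 4.2).

We apply the second fact to the pivots together with a uniform sample from each cell. The resulting shape keeps all but a small fraction of each cell within budget. The first fact charges the exceptional points to the pivots, which are cheap because they were chosen at random. The sample never has to estimate the cost of a shape, and this is what makes the proof short.

Several ingredients are borrowed. Splitting by dyadic distance to the span of earlier points comes from [4]. A pigeonhole argument on representatives of nested sets was used by Feldman and Schulman [7] for weighted point centers, and uniform sampling within distance classes by Chen [2]. The tilt-and-project induction in Lemma 3.1 follows a method used in [9, 13]. Theorem 4.1 is a variant of the structural theorem of Har-Peled and Varadarajan [8]. We prove it with the Widrow–Hoff update [17] and a perceptron-style potential [11], and similar potentials appear for cylinders in [9, 12]. The union bound is the Occam's razor argument [1], and versions of Lemma 2.1 appear in [4, 15].

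The contribution here is twofold. We split with respect to *all* small subsets of the earlier pivots, so that a single pigeonhole step replaces the recursion of [4, 14] and works in any dimension. We then use random pivots and budgets in place of sensitivities and weighted coresets.

**Organization of the article.** Section 2 records what we need from integrality. Section 3 constructs the cells, and Section 4 the lists of candidate shapes. Section 5 gives the algorithm, extends it to affine subspaces, and ends with the main theorem.

## 2 Preliminaries: Distances Among Integer Points

Until Section 5.3, all subspaces are linear and $k\ge1$. (The linear problem with $k=0$ is trivial.) Let $R\ge2$ be an upper bound on the norms of the points of $P\subseteq\mathbb{Z}^m$, with $R=(mn)^{O(1)}$. The span of the empty set is $\{0\}$.

**Lemma 2.1.** *(a) If $p\in P$, $S\subseteq P$ and $|S|\le k$, then $\operatorname{dist}(p,\operatorname{span}S)$ is zero or lies in $[R^{-k},R]$.*

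*(b) Either $\mathrm{opt}=0$ or $\mathrm{opt}\ge R^{-k}$.*

*Proof.* (a) The distance is at most $\|p\|\le R$. We may assume that $S$ is independent. If the distance is nonzero, it is the ratio of the volumes of the parallelepipeds spanned by $S\cup\{p\}$ and by $S$. The first volume is at least $1$, since its square is a positive integer Gram determinant. The second is at most $R^k$.

(b) Assign each point to a nearest subspace of an optimal shape. If $\mathrm{opt}>0$, some subspace $f$ receives $k+1$ independent points $p_0,\dots,p_k$, since otherwise the spans of the clusters would have cost zero. Their projections $\bar p_i$ onto $f$ are dependent. After scaling and renumbering, $\sum_i c_i\bar p_i=0$ with $c_0=1$ and all $|c_i|\le1$. By (a),
$$R^{-k}\le\Big\|\sum_i c_ip_i\Big\|=\Big\|\sum_i c_i(p_i-\bar p_i)\Big\|\le\mathrm{opt}.\qquad\square$$

## 3 Cells and Pivots

Put $T=jk+1$. We construct partitions $\mathcal C_0=\{P\},\mathcal C_1,\dots,\mathcal C_T$ of $P$ into *cells*, each partition refining the previous one. For $t\ge1$, each cell of $\mathcal C_t$ has a *pivot*, and $v_t(p)$ denotes the pivot of the cell of $\mathcal C_t$ containing $p$.

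To form $\mathcal C_t$, consider a cell of $\mathcal C_{t-1}$. Its points share the pivots $v_1,\dots,v_{t-1}$. Keep two of its points together exactly when they have the same value of
$$\lfloor\log_2\operatorname{dist}(\cdot,\operatorname{span}S)\rfloor$$
for every $S\subseteq\{v_1,\dots,v_{t-1}\}$ with $|S|\le k$. Here $S=\emptyset$ is included, and distance zero gives the value $-\infty$. Then choose the pivot of each new cell uniformly at random from that cell.

By Lemma 2.1(a), each $S$ gives $O(\log R)$ possible values. There are fewer than $2^T$ sets $S$ per point over all rounds. Hence $|\mathcal C_T|=(\log R)^{O(1)}$, and the construction takes time $mn(\log R)^{O(1)}$.

For any function $\beta:P\to\mathbb{R}$ fixed in advance, and each $1\le t\le T$,
$$\mathbb{E}\sum_{p\in P}\beta(v_t(p))=\sum_{p\in P}\beta(p).\tag{3.1}$$
Indeed, given $\mathcal C_t$, a cell $A$ contributes $|A|$ times the value of $\beta$ at a uniform point of $A$.

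The following lemma explains why the pivots control their cells.

**Lemma 3.1.** *Let $k\ge0$, let $u_0,\dots,u_{k+1}$ be vectors, and put $U_s=\operatorname{span}\{u_0,\dots,u_{s-1}\}$. Suppose that*
$$\operatorname{dist}(u_t,U_s)\le2\operatorname{dist}(u_s,U_s)\qquad(0\le s<t\le k+1).$$
*If $u_0,\dots,u_k$ lie within distance $\delta$ of a subspace $f$ of dimension at most $k$, then $\operatorname{dist}(u_{k+1},f)\le(3^{k+1}-1)\delta$.*

*Proof.* We use induction on $k$. Taking $s=0$ gives $\|u_t\|\le2\|u_0\|$ for all $t$. If $\|u_0\|\le\delta$, as must be the case when $k=0$, then $\|u_{k+1}\|\le2\delta$ and we are done.

Otherwise the projection $\bar u_0$ of $u_0$ onto $f$ is nonzero. Let $h$ be the orthogonal complement of $\bar u_0$ within $f$. Then $h$ is also orthogonal to $u_0$. Tilt $f$ to $f'=h+\operatorname{span}\{u_0\}$. The orthogonal projections onto $f$ and $f'$ differ by the difference of the projections onto the lines through $\bar u_0$ and $u_0$. The operator norm of this difference is the sine of the angle between the lines, which is at most $\delta/\|u_0\|$. Therefore
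$$|\operatorname{dist}(u_t,f)-\operatorname{dist}(u_t,f')|\le2\delta\quad\text{for all }t.$$

Let $\pi$ be the projection onto $u_0^\perp$. For every $x$ we have $\operatorname{dist}(x,f')=\operatorname{dist}(\pi x,h)$, and $\operatorname{dist}(x,U_s)=\operatorname{dist}(\pi x,\pi U_s)$ when $s\ge1$. So the induction hypothesis applies to $\pi u_1,\dots,\pi u_{k+1}$, the subspace $h$ and the distance $3\delta$. It gives
$$\operatorname{dist}(u_{k+1},f)\le(3^k-1)\,3\delta+2\delta=(3^{k+1}-1)\delta.\qquad\square$$

**Theorem 3.1.** *For every choice of pivots, every shape $F$ and every $p\in P$,*
$$\operatorname{dist}(p,F)\le3^{k+1}\max_{1\le t\le T}\operatorname{dist}(v_t(p),F).$$

*Proof.* Let $\delta$ be the maximum. Since $T>jk$, there are indices $t_0<\dots<t_k$ such that the pivots $u_s=v_{t_s}(p)$ all lie within $\delta$ of the same subspace of $F$. Put $u_{k+1}=p$.

For each $s\le k$, the points $u_s,\dots,u_{k+1}$ lie in one cell of $\mathcal C_{t_s}$, because the partitions are nested. The set $S=\{u_0,\dots,u_{s-1}\}$ was among those used to form this cell. Hence their distances to $\operatorname{span}S$ are all zero or all within a factor $2$ of one another, and Lemma 3.1 applies. $\square$

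## 4 Discretization by Short Sums

Fix $\gamma\in(0,1]$, to be chosen later in terms of $j$, $k$ and $\varepsilon$. Put
$$N=k+\lceil4k^2/\gamma^2\rceil,\qquad D=\lceil2kN/\gamma\rceil,\qquad M=ND.$$
A *short sum* from a set $X$ of vectors is a sum of at most $M$ elements of $X\cup(-X)$. Repetitions and the empty sum are allowed.

**Theorem 4.1.** *Let $X\subseteq\mathbb{R}^m$ be a finite set whose points lie within distance $1$ of a subspace $f$ of dimension at most $k$. Then there are $k$ short sums from $X$ whose span is within distance $(1+\gamma)^2$ of every point of $X$.*

The proof is in Section 4.1. We begin with the consequence that the algorithm uses.

Let $\Lambda$ be the set of integer powers of $1+\gamma$ in $[\gamma R^{-k}/n,\,2R]$, so that $|\Lambda|=O(\log mn)$. For $Q\subseteq P$, let $\mathcal G(Q)$ be the list of shapes in which each of the $j$ subspaces is spanned by $k$ short sums from $\{q/\lambda: q\in Q,\ \lambda\in\Lambda\}$. Then
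$$\mathcal G(Q)\subseteq\mathcal G(P),\qquad|\mathcal G(Q)|\le(2|Q||\Lambda|+1)^{jkM}.\tag{4.1}$$

**Theorem 4.2.** *There are budgets $\beta:P\to[0,\infty)$ with $\sum_p\beta(p)\le(1+\gamma)^4\,\mathrm{opt}$ and the following property. For every $Q\subseteq P$, some $G\in\mathcal G(Q)$ satisfies $\operatorname{dist}(q,G)\le\beta(q)$ for all $q\in Q$.*

*Proof.* Fix an optimal shape $F^*=f_1\cup\dots\cup f_j$. Partition $P$ into $P_1,\dots,P_j$ by nearest subspace.

If $\mathrm{opt}=0$, take $\beta=0$. Each $\operatorname{span}(Q\cap P_i)$ is spanned by at most $k$ points of $Q$. Since $1\in\Lambda$, the union of these spans is the required member of $\mathcal G(Q)$.

If $\mathrm{opt}>0$, let $\lambda_p$ be the least power of $1+\gamma$ that is at least $\max\{\operatorname{dist}(p,F^*),\,\gamma R^{-k}/n\}$. This maximum is at most $R$, so $\lambda_p\in\Lambda$. By Lemma 2.1(b),
$$\sum_p\lambda_p\le(1+\gamma)(\mathrm{opt}+\gamma R^{-k})\le(1+\gamma)^2\,\mathrm{opt}.$$
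Put $\beta(p)=(1+\gamma)^2\lambda_p$. Given $Q$, apply Theorem 4.1 to $\{q/\lambda_q:q\in Q\cap P_i\}$ and $f_i$ for each $i$, and let $G$ be the union of the resulting subspaces. Distance to a linear subspace is homogeneous, so $\operatorname{dist}(q,G)\le(1+\gamma)^2\lambda_q=\beta(q)$ for all $q\in Q$. $\square$

**4.1 Proof of Theorem 4.1.** We first find spanning vectors that use few points of $X$, and then round their coefficients.

Write $x=\bar x+x^\perp$ with $\bar x\in f$ and $x^\perp\perp f$. Let $\ell\le k$ be the dimension of the span of $\{\bar x:x\in X\}$. If $\ell=0$, the zero subspace suffices. Otherwise choose $b_1,\dots,b_\ell\in X$ so that $\bar b_1,\dots,\bar b_\ell$ span a parallelepiped of maximum volume. By Cramer's rule, every $x\in X$ satisfies
$$\bar x=\sum_i\alpha_i(x)\bar b_i\quad\text{with all }|\alpha_i(x)|\le1.$$

*Iteration.* We maintain vectors $g_1,\dots,g_\ell$ with $\bar g_i=\bar b_i$, starting from $g_i=b_i$. The residual
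$$e(x)=x-\sum_i\alpha_i(x)g_i$$
is then orthogonal to $f$. Put $\eta=\gamma/(2k)$. As long as some $x\in X$ has $\|e(x)\|>1+\gamma$, write $e=e(x)$ and $\alpha=\alpha(x)$, and replace every $g_i$ by $g_i+\eta\alpha_ie$. This preserves $\bar g_i=\bar b_i$.

The potential $\sum_i\|g_i^\perp\|^2$ is initially at most $k$. Before a step we have $\sum_i\alpha_ig_i^\perp=x^\perp-e$, and
$$\langle e,x^\perp\rangle\le\|e\|\le\frac{\|e\|^2}{1+\gamma}\le(1-\gamma/2)\|e\|^2.$$
So the step changes the potential by
$$2\eta\langle e,x^\perp-e\rangle+\eta^2\|\alpha\|^2\|e\|^2\le(-\eta\gamma+\eta^2k)\|e\|^2\le-\frac{\gamma^2}{4k}.$$
Thus the process stops after at most $4k^2/\gamma^2$ steps, with $\|e(x)\|\le1+\gamma$ for all $x\in X$.

*Coefficients.* Let $W$ be the matrix with columns $g_i$. A step replaces $W$ by
$$W(I-\eta\alpha\alpha^{\mathsf T})+x(\eta\alpha)^{\mathsf T}.$$
Both $I-\eta\alpha\alpha^{\mathsf T}$ and $\eta\alpha$ have norm at most $1$. By induction, after $s$ steps $W$ is a sum of $\ell+s$ terms $yw^{\mathsf T}$ with $y\in X$ and $\|w\|\le1$. Each final $g_i$ is therefore a linear combination of at most $N$ points of $X$, possibly repeated, with coefficients in $[-1,1]$.

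*Rounding.* Round these coefficients toward zero to multiples of $1/D$, obtaining $g_i'$. Then $Dg_i'$ is a short sum. Let $h$ be the span of the $g_i'$, and let $\omega=\max_{x\in X}\operatorname{dist}(x,h)$. Since $\operatorname{dist}(\cdot,h)$ is a seminorm,
$$\operatorname{dist}(g_i,h)=\operatorname{dist}(g_i-g_i',h)\le N\omega/D.$$
Applying the same seminorm to $x=e(x)+\sum_i\alpha_i(x)g_i$ gives
$$\omega\le1+\gamma+kN\omega/D\le1+\gamma+\gamma\omega/2.$$
Hence $\omega\le(1+\gamma)/(1-\gamma/2)\le(1+\gamma)^2$. Adding $k-\ell$ empty sums completes the proof. $\square$

## 5 Projective Clustering in High Dimensions

**5.1 The Algorithm.** Let
$$r=\Big\lceil\gamma^{-1}\ln\big(4n(2n|\Lambda|+1)^{jkM}\big)\Big\rceil=O(\log mn).$$

1. Construct the cells and pivots of Section 3.
2. From each cell of $\mathcal C_T$, draw $r$ independent uniform points. Let $Q$ consist of these points and all the pivots.
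3. Compute $\operatorname{cost}(P,G)$ for every $G\in\mathcal G(Q)$, and return a shape of least cost.

We have $|Q|\le(r+T)|\mathcal C_T|=(\log mn)^{O(1)}$. By the count in (4.1), the third step enumerates $(\log mn)^{O(1)}$ shapes. Each is evaluated in time $O(mn)$ after orthonormalizing its spanning vectors. The total time is $mn(\log mn)^{O(1)}$.

**5.2 Bounding the Cost.** Fix the budgets $\beta$ of Theorem 4.2. They do not depend on the random choices, and the algorithm does not need to know them. Say that a shape $G$ *misses* $p$ if $\operatorname{dist}(p,G)>\beta(p)$. Put
$$B(p)=\sum_{t=1}^T\beta(v_t(p)),$$
and note that $B$ is constant on each cell of $\mathcal C_T$. Consider two events.

(a) $\sum_pB(p)\le4T\sum_p\beta(p)$.

(b) Every $G\in\mathcal G(P)$ that misses no point of $Q$ misses at most $\gamma|A|$ points of each cell $A\in\mathcal C_T$.

By (3.1) and Markov's inequality, (a) fails with probability at most $1/4$. For (b), condition on the first step. If a fixed $G$ misses more than $\gamma|A|$ points of a cell $A$, the sample from $A$ avoids all of them with probability at most $e^{-\gamma r}$. There are at most $n$ cells, so (b) fails with probability at most $n|\mathcal G(P)|e^{-\gamma r}\le1/4$.

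With probability at least $1/2$, then, both events hold. Assume that they do. Theorem 4.2 provides $G\in\mathcal G(Q)\subseteq\mathcal G(P)$ that misses no point of $Q$. In particular it misses no pivot, so Theorem 3.1 gives $\operatorname{dist}(p,G)\le3^{k+1}B(p)$ for every $p\in P$.

We use this bound for the missed points, and the bound $\beta(p)$ for the others. By (b), the missed points account for at most a $\gamma$ fraction of $\sum_pB(p)$. Together with (a), this gives
$$\operatorname{cost}(P,G)\le\sum_p\beta(p)+3^{k+1}\gamma\sum_pB(p)\le\big(1+4T\,3^{k+1}\gamma\big)(1+\gamma)^4\,\mathrm{opt}.$$
For a sufficiently small constant $\gamma=\gamma(j,k,\varepsilon)$, the right side is at most $(1+\varepsilon)\,\mathrm{opt}$. The shape returned costs no more than $G$.

**5.3 Affine Subspaces.** The affine problem, for any $k\ge0$, reduces to the linear one by the usual device of adding a large coordinate. Let $\mathrm{opt}\le nR$ now denote the affine optimum, and assume $\varepsilon\le1$. Put $H=\lceil5nR/\varepsilon\rceil$ and replace each $p$ by $\hat p=(p,H)$. The new points are integral and have norm $(mn)^{O(1)}$.

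If $f$ is an affine $k$-subspace, then $f\times\{H\}$ spans a linear $(k+1)$-subspace within distance $\operatorname{dist}(p,f)$ of each $\hat p$. So the linear algorithm with parameters $(j,k+1)$ finds, with probability at least $1/2$, a shape $\hat G$ with
$$\sum_p\operatorname{dist}(\hat p,\hat G)\le(1+\varepsilon)\,\mathrm{opt}\le2nR.$$

Return $G=\{x:(x,H)\in\hat G\}$. This is a union of at most $j$ affine subspaces of dimension at most $k$, which we enlarge to a shape if necessary.

Fix $p$, put $d=\operatorname{dist}(\hat p,\hat G)$, and let $(p+a,H+z)$ be a nearest point of $\hat G$. Then $\|a\|,|z|\le d\le2nR<H$. Since $\hat G$ is closed under scaling, $H(p+a)/(H+z)$ lies in $G$. Therefore
$$\operatorname{dist}(p,G)\le\frac{\|Ha-zp\|}{H+z}\le\frac{H+R}{H-2nR}\,d\le(1+\varepsilon)d.$$
Summing gives $\operatorname{cost}(P,G)\le(1+\varepsilon)^2\,\mathrm{opt}$. Running the reduction with $\varepsilon/3$ in place of $\varepsilon$ completes the proof of the main theorem.

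**Theorem 5.1** (Varadarajan and Xiao [15]). *Fix integers $j\ge1$ and $k\ge0$, and reals $c,\varepsilon>0$. Given $n$ points in $\mathbb{R}^m$ with integer coordinates of magnitude at most $(mn)^c$, a randomized algorithm finds in time $mn(\log mn)^{O(1)}$ a union of $j$ subspaces of dimension $k$ whose cost is at most $(1+\varepsilon)\,\mathrm{opt}$ with probability at least $1/2$. This holds for both the linear and the affine problem.*

Keeping the best of $O(\log mn)$ independent runs lowers the failure probability to any fixed inverse power of $mn$, within the same time bound.

## 6 Conclusions

* For linear subspaces, Theorem 3.1 says that the pivots form a constant-factor $L_\infty$ coreset of size $(\log R)^{O(1)}$ in any dimension, however they are chosen. We have not tried to optimize the exponent here or in the running time.
* The paper [15] also constructs $L_1$ coresets in fixed dimension, including one for circle fitting. Our proof of its main theorem bypasses those results and does not reprove them.
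* Integrality is used only through Lemma 2.1, which limits the number of distance scales in the cells and in $\Lambda$. The argument does not settle the question, raised in [15], of a near-linear scheme for arbitrary real inputs.

## References

[1] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Inform. Process. Lett.*, 24:377–380, 1987.

[2] K. Chen. On coresets for k-median and k-means clustering in metric and Euclidean spaces and their applications. *SIAM J. Comput.*, 39:923–947, 2009.

[3] A. Deshpande and K. Varadarajan. Sampling-based dimension reduction for subspace approximation. In *STOC*, pages 641–650, 2007.

[4] M. Edwards and K. Varadarajan. No coreset, no cry: II. In *FSTTCS*, pages 107–115, 2005.

[5] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In *STOC*, pages 569–578, 2011.

[6] D. Feldman, M. Schmidt, and C. Sohler. Turning big data into tiny data: Constant-size coresets for k-means, PCA and projective clustering. arXiv:1807.04518, 2018.

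[7] D. Feldman and L. J. Schulman. Data reduction for weighted and outlier-resistant clustering. In *SODA*, 2012.

[8] S. Har-Peled and K. Varadarajan. Projective clustering in high dimensions using core-sets. In *Symposium on Computational Geometry*, pages 312–318, 2002.

[9] S. Har-Peled and K. Varadarajan. High-dimensional shape fitting in linear time. *Discrete Comput. Geom.*, 32:269–288, 2004.

[10] M. Langberg and L. J. Schulman. Universal epsilon-approximators for integrals. In *SODA*, pages 598–607, 2010.

[11] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

[12] R. Panigrahy. Minimum enclosing polytope in high dimensions. arXiv:cs/0407020, 2004.

[13] N. D. Shyamalkumar and K. Varadarajan. Efficient subspace approximation algorithms. In *SODA*, pages 532–540, 2007.

[14] M. Tukan, X. Wu, S. Zhou, V. Braverman, and D. Feldman. New coresets for projective clustering and applications. arXiv:2203.04370, 2022.

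[15] K. Varadarajan and X. Xiao. A near-linear algorithm for projective clustering integer points. In *SODA*, 2012.

[16] K. Varadarajan and X. Xiao. On the sensitivity of shape fitting problems. In *FSTTCS*, 2012. arXiv:1209.4893.

[17] B. Widrow and M. E. Hoff. Adaptive switching circuits. In *IRE WESCON Convention Record*, 1960.
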